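# Conditional Quantile Estimation via Reduction under Log-Concave Noise: A Sharp Bound on Characteristic Functions

Claude

*Autonomous unpublished manuscript*

Abstract—**Conditional quantiles can be estimated directly, one level at a time, or by reduction to a single Gaussian process regression whose residuals supply the noise distribution. We ask which is better when the noise is not Gaussian. For finite-rank covariance functions and independent additive noise, we prove that the reduction is asymptotically at least as accurate whenever the noise is log-concave. This holds at every test input, for the pinball loss integrated over levels and for every translation-invariant kernel score. The comparison rests on a sharp inequality of independent interest: the characteristic function of a log-concave random variable with variance $\sigma^2$ satisfies $|\varphi(\omega)|^2\le 1/(1+\sigma^2\omega^2)$. Equality at a single nonzero frequency characterizes the exponential law. For chi-squared noise with one degree of freedom, the comparison is reversed at every frequency.**

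Keywords-**Quantile Regression; Gaussian Processes; Log-Concavity; Characteristic Functions**

## I. Introduction

A forecaster often needs all the conditional quantiles of a response. The direct way to obtain them is to minimize the pinball loss separately at each level [2]. Quadrianto et al. [1] instead fit one Gaussian process (GP) regression and read every quantile from its predictive distribution. The resulting curves cannot cross, but the method runs against Vapnik's advice to estimate only the quantity of interest [3].

Gaussian predictive quantiles are biased when the noise is not Gaussian, as the chi-squared experiment in [1] shows. The closing section of [1] suggests a remedy, which is to estimate the noise distribution from the residuals. The regression function is then still fitted with the wrong likelihood. Under Laplace noise, for instance, least squares has twice the variance of median regression. One might therefore expect the reduction to win near the Gaussian law and lose elsewhere.

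We show that, once all levels are counted, it does not lose anywhere in the log-concave class. In the frequency domain, the leading errors of the reduction and the direct method differ by a multiple of
$$1-(1+\sigma^2\omega^2)|\varphi(\omega)|^2,$$
where $\varphi$ and $\sigma^2$ are the characteristic function and variance of the noise. Most of our work goes into proving that this expression is never negative.

Our contributions:

– A sharp bound on the characteristic function of a log-concave law at every frequency, with all cases of equality (Theorem 5).
– The asymptotic errors of both estimators at each frequency, with no trimming of extreme levels (Propositions 3 and 4).
– A regret comparison that holds simultaneously for the integrated pinball loss and all translation-invariant kernel scores (Theorem 2).
– A proof that, within the Gamma family, log-concavity is exactly the condition for the reduction to be at least as efficient (Section VI).

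## II. Related Work

Building non-crossing quantile curves from a fitted location–scale model was proposed by He [4]. Residual distribution functions are studied by Akritas and Van Keilegom [5], and Burnaev and Vovk [6] compare conformal and Bayesian ridge intervals under Gaussian noise. Efficiency bounds over a whole class of noise laws go back to Hodges and Lehmann [7]. The closest one here is due to Zou and Yuan [8], who compare composite quantile regression with least squares as estimators of a common slope. We compare entire forecasts, and our competitor fits each level separately.

Many extremal problems for log-concave laws of fixed variance have been solved. Bobkov, Marsiglietti and Melbourne [9] note that the exponential law maximizes $\int f^2$, and hence $\int|\varphi|^2$. Białobrzeski and Nayar [10] extend this to Rényi entropies of order at least two, and Melbourne, Nayar and Roberto [11] treat Shannon entropy. Sharp bounds on densities, distribution functions and tails appear in [12], [13], [14]. Theorem 5 shows that the inequality of [9] holds before integration, at each frequency.

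For the characteristic function itself, Bobkov, Chistyakov and Götze [15] bound $|\varphi|$ away from one under general conditions. For log-concave $f$, integration by parts and the bound $\max f\le1/\sigma$ [16] give $|\varphi(\omega)|\le 2/(\sigma|\omega|)$. Our result halves this constant and is exact at low and intermediate frequencies as well. We know of no earlier bound that is sharp at every frequency.

Our proof starts from a differential form of the composition formula of total positivity [17]. Related quadratic inequalities for log-concave measures are given by Klartag and Lehec [18]. The new difficulty is that our test functions oscillate, so the composition formula produces terms of both signs.

## III. Quantile Estimation at All Levels

We observe $m$ independent copies $(x_j,y_j)$ of
$$y=\langle w,g(x)\rangle+\epsilon .$$
The feature map $g:\mathcal X\to\mathbb R^d$ is bounded, its first coordinate equals one, and $\Sigma=\mathbf E\,g(x)g(x)^T$ is invertible. The noise is independent of $x$. It has mean zero, variance $\sigma^2$, density $f$, distribution function $F$ and characteristic function $\varphi$.

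Fix a test input $x_*$, and write $g_j=g(x_j)$, $g_*=g(x_*)$ and
$$h=g_*^T\Sigma^{-1}g_*,\qquad h_j=g_*^T\Sigma^{-1}g_j .$$
Since $\mathbf Eg_j=\Sigma e_1$, we have $\mathbf Eh_j=1$ and $\mathbf Eh_j^2=h$. Thus $h\ge1$. The average of $h$ over test inputs is $d$.

*The Reduction:* Take a centered GP prior with covariance $g(x)^TSg(x')$, where $S$ is positive definite, and a Gaussian likelihood with any fixed variance. An example is the subset of regressors approximation with a fixed support set and an intercept. The posterior mean is $\langle\hat w,g(\cdot)\rangle$, where
$$\hat w=\Big(\sum_jg_jg_j^T+\Gamma\Big)^{-1}\sum_jg_jy_j$$
for a fixed positive definite $\Gamma$. The $\tau$-th quantile estimate is $\langle\hat w,g_*\rangle$ plus the empirical $\tau$-th quantile of the residuals $y_j-\langle\hat w,g_j\rangle$. Let $P_{\rm red}$ be the law with these quantiles.

*The Direct Estimator:* Let $\mathcal L_\tau(\xi)=\tau\xi+\max(-\xi,0)$ be the pinball loss. Let $\hat w_\tau$ be a measurably chosen minimizer of $\sum_j\mathcal L_\tau(y_j-\langle u,g_j\rangle)$ over $u$. Let $P_{\rm dir}$ be the law of $\langle\hat w_\tau,g_*\rangle$ when $\tau$ is uniform on $(0,1)$.

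Passing to this law sorts any crossing estimates [19]. By the formula for $\mathcal L_\tau$ and the rearrangement inequality, sorting cannot increase the integrated pinball loss. Our lower bound for that loss therefore also covers the unsorted estimates.

Definition 1 (Spectral Regret): Let $\Lambda$ be a nonzero measure on $(0,\infty)$ with $\int\min(1,\omega^2)\Lambda(d\omega)<\infty$. If a forecast $P$ and the true conditional law at $x_*$ have characteristic functions $\varphi_P$ and $\varphi_*$, the regret of $P$ is
$$\Delta_\Lambda(P)=\int|\varphi_P(\omega)-\varphi_*(\omega)|^2\,\Lambda(d\omega).$$

This is the regret under the kernel score [20] generated by $\int(1-\cos\omega z)\Lambda(d\omega)$. Finite measures give the squared maximum mean discrepancies of all continuous stationary kernels. For $\Lambda(d\omega)=d\omega/(2\pi\omega^2)$, Plancherel's theorem gives half the squared $L^2$ distance between the distribution functions. This equals the pinball regret integrated over $\tau\in(0,1)$ [21].

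A density is log-concave if it equals $e^{-V}$ for a convex function $V:\mathbb R\to(-\infty,\infty]$. We use the following standard facts [22]. Such densities have exponentially decaying tails, and the class is closed under convolution and under conditioning on an interval. The functions $F$ and $1-F$ are log-concave, and $f\circ F^{-1}$ is concave. We call a law *exponential* if it is a shifted, and possibly reflected, exponential distribution.

## IV. Regret Comparison

Theorem 2: If the noise is log-concave, then for every $x_*$ and every $\Lambda$,
$$\liminf_{m\to\infty}m\,\mathbf E\big[\Delta_\Lambda(P_{\rm dir})-\Delta_\Lambda(P_{\rm red})\big]\ \ge\ (h-1)\int\big[1-(1+\sigma^2\omega^2)|\varphi(\omega)|^2\big]\Lambda(d\omega)\ \ge\ 0 .$$
The last inequality is strict unless $h=1$ or the noise is exponential.

The factor $h-1$ measures how much the forecast depends on the estimated slopes. The two methods pay the same price for learning the noise law, and differ in how slope errors affect the forecast.

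The proof uses two expansions. Regret is invariant under a common translation, so we shift both forecasts by $-\langle w,g_*\rangle$ and denote their characteristic functions by $\hat\varphi_{\rm red}$ and $\hat\varphi_{\rm dir}$. Constants $C$ may change from line to line and never depend on $m$ or $\tau$.

Proposition 3 (Reduction): If $\mathbf E\epsilon^4<\infty$, then $\sqrt m(\hat\varphi_{\rm red}(\omega)-\varphi(\omega))$ converges in law to a centered complex Gaussian with second absolute moment
$$V_{\rm red}(\omega)=1-|\varphi(\omega)|^2+(h-1)\sigma^2\omega^2|\varphi(\omega)|^2 .$$
If $f$ is log-concave, then also $m\,\mathbf E\Delta_\Lambda(P_{\rm red})\to\int V_{\rm red}\,d\Lambda<\infty$.

Proof: Put $\delta=\hat w-w=(\sum g_jg_j^T+\Gamma)^{-1}(\sum g_j\epsilon_j-\Gamma w)$. Then
$$\hat\varphi_{\rm red}(\omega)=\frac1m\sum_je^{i\omega u_j},\qquad u_j=\epsilon_j+\langle\delta,g_*-g_j\rangle .$$
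By Hoeffding's inequality, the event $m^{-1}\sum g_jg_j^T\succeq\Sigma/2$ fails with exponentially small probability. Given any inputs, the conditional mean of $|\hat\varphi_{\rm red}-\varphi|^2$ is at most $\min(4,Cm\omega^2)$. The failure event thus contributes $o(1/m)\min(1,\omega^2)$, and we work on its complement.

There $\mathbf E|\delta|^4=O(m^{-2})$, and $\sqrt m\,\delta-m^{-1/2}\Sigma^{-1}\sum g_j\epsilon_j\to0$ in $L^2$. Also $m^{-1}\sum(g_*-g_j)e^{i\omega\epsilon_j}\to(g_*-\mathbf Eg_1)\varphi$ in $L^4$. A first-order expansion in $\delta$ gives
$$\sqrt m(\hat\varphi_{\rm red}-\varphi)=\frac1{\sqrt m}\sum_j\big[e^{i\omega\epsilon_j}-\varphi+i\omega\varphi\,(h_j-1)\epsilon_j\big]+o_{L^2}(1).$$
Since $h_j-1$ is centered and independent of $\epsilon_j$, each summand has second absolute moment $V_{\rm red}$. This proves the first claim, together with convergence of second moments.

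The second claim follows by dominated convergence once we show, uniformly in $\omega$ and for large $m$, that
$$m\,\mathbf E|\hat\varphi_{\rm red}-\varphi|^2\le C\min(1,\omega^2).$$
For $\omega\le1$, use $|e^{i\omega u_j}-e^{i\omega\epsilon_j}|\le C\omega|\delta|$ and $1-|\varphi|^2\le\sigma^2\omega^2$.

Let $\omega>1$ and condition on the inputs. Each $u_j-\epsilon_j$ is an affine function of $\epsilon_1,\dots,\epsilon_m$ whose coefficients, including the constant term, are $O(1/m)$. For $j\ne k$, independence gives
$$\mathbf Ee^{i\omega(u_j-u_k)}=\varphi((1+a)\omega)\,\overline{\varphi((1+a')\omega)}\,\chi ,\qquad a,a'=O(1/m).$$
Here $\chi$ is the characteristic function at $\omega$ of a variable whose mean and variance are $O(1/m)$, so $|1-\chi|\le C\omega^2/m$.

Both $f(y)$ and $yf(y)$ have bounded variation, so $|\varphi(t)|+|\varphi'(t)|\le C/t$ for $t>0$. The last display therefore equals $|\varphi(\omega)|^2+O(1/m)$, uniformly in $\omega>1$. The same argument applies to $\overline{\varphi(\omega)}\,\mathbf Ee^{i\omega u_j}$. On expanding $|\hat\varphi_{\rm red}-\varphi|^2$ as a double sum, both the diagonal and the off-diagonal terms contribute $O(1/m)$. ■

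Proposition 4 (Direct Estimator): If $f$ is log-concave or a centered Gamma density, then $\sqrt m(\hat\varphi_{\rm dir}(\omega)-\varphi(\omega))$ converges in law to a centered complex Gaussian with second absolute moment
$$V_{\rm dir}(\omega)=h\,(1-|\varphi(\omega)|^2).$$

Proof: Fix $\omega$, on which constants may now depend. Let $q_\tau=F^{-1}(\tau)$ and $\delta_\tau=\hat w_\tau-w-q_\tau e_1$. Since $f$ is positive and continuous near $q_\tau$, the Bahadur representation [23, Ch. 4] states that, for fixed $\tau$,
$$\sqrt m\,\delta_\tau=\frac{\Sigma^{-1}}{f(q_\tau)\sqrt m}\sum_jg_j(\tau-\mathbf 1\{\epsilon_j\le q_\tau\})+o_P(1).$$
Set $\psi_\tau(\epsilon)=i\omega e^{i\omega q_\tau}(\tau-\mathbf 1\{\epsilon\le q_\tau\})/f(q_\tau)$. It follows that
$$R_m(\tau):=\sqrt m\,e^{i\omega q_\tau}\big(e^{i\omega\langle\delta_\tau,g_*\rangle}-1\big)-\frac1{\sqrt m}\sum_jh_j\psi_\tau(\epsilon_j)$$
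tends to zero in probability. To integrate over $\tau$, we prove that
$$\Pr(|R_m(\tau)|>s)\le\frac{C}{\bar\tau s^2}\quad(s>0),\qquad\bar\tau=\min(\tau,1-\tau).\tag{1}$$

Let $t_\tau=\bar\tau/f(q_\tau)$. We first check that $t_\tau\le C$ and
$$f(q_\tau)|s|/C\le|F(q_\tau+s)-\tau|\le C\bar\tau\qquad(|s|\le t_\tau).\tag{2}$$
For log-concave $f$, the bound on $t_\tau$ follows from concavity of $f\circ F^{-1}$. Inequality (2) follows from the tangent bounds
$$F(q_\tau+s)\le\tau e^{sf(q_\tau)/\tau},\qquad 1-F(q_\tau+s)\le(1-\tau)e^{-sf(q_\tau)/(1-\tau)}.$$
For a Gamma law of shape $\alpha$, measure $y$ from the endpoint of the support. Both claims follow because $F\asymp y^\alpha$ and $f\asymp y^{\alpha-1}$ near zero, while in the tail $1-F\asymp f$ and $f$ changes by a bounded factor over bounded distances.

By reflection, assume $\tau\le1/2$. Consider the convex function
$$M(u)=\frac1m\sum_j\big[\mathcal L_\tau(\epsilon_j-q_\tau-\langle u,g_j\rangle)-\mathcal L_\tau(\epsilon_j-q_\tau)\big],$$
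and let $0<r\le t_\tau/\sup|g|$. For $|u|=r$, inequality (2) gives
$$\mathbf EM(u)=\mathbf E\int_0^{\langle u,g_1\rangle}(F(q_\tau+s)-\tau)\,ds\ge f(q_\tau)r^2/C .$$
On $|u|\le r$, the $j$-th summand is Lipschitz in $\langle u,g_j\rangle$ with constant $\tau+\mathbf 1\{\epsilon_j\le q_\tau+t_\tau\}$. By (2), this constant has mean square at most $C\tau$. Symmetrization and the contraction inequality [24, Thm. 4.12] yield
$$\mathbf E\sup_{|u|\le r}|M(u)-\mathbf EM(u)|^2\le C\tau r^2/m .$$

If $|\delta_\tau|>r$, convexity forces $M(u)\le0$ for some $|u|=r$. Hence $\Pr(|\delta_\tau|>r)\le Ct_\tau^2/(m\bar\tau r^2)$. By monotonicity in $r$ and $t_\tau\le C$, we obtain for all $r>0$
$$\Pr(|\delta_\tau|>r)\le \frac{C}{m\bar\tau\min(1,r)^2}.$$
The first term of $R_m$ has modulus at most $\sqrt m\min(2,C|\delta_\tau|)$, and the second has mean square at most $C/\bar\tau$. This proves (1).

By (1), $\mathbf E|R_m(\tau)|$ tends to zero and is bounded by the integrable function $C/\sqrt{\bar\tau}$. Thus $\int_0^1R_m\,d\tau\to0$ in $L^1$. Finally,
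$$\int_0^1\psi_\tau(\epsilon)\,d\tau=\int i\omega e^{i\omega y}(F(y)-\mathbf 1\{\epsilon\le y\})\,dy=e^{i\omega\epsilon}-\varphi .$$
Therefore $\sqrt m(\hat\varphi_{\rm dir}-\varphi)=m^{-1/2}\sum_jh_j(e^{i\omega\epsilon_j}-\varphi)+o_P(1)$, and the central limit theorem applies. ■

Proof: [Theorem 2] Proposition 4 and Fatou's lemma give $\liminf m\,\mathbf E\Delta_\Lambda(P_{\rm dir})\ge\int V_{\rm dir}\,d\Lambda$. Subtracting the limit in Proposition 3 gives the first inequality. The remaining claims follow from Theorem 5 below. ■

## V. Characteristic Function Bound

Theorem 5: Let $X$ have a log-concave density, variance $\sigma^2$ and characteristic function $\varphi$. Let $Z=X-X'$, where $X'$ is an independent copy of $X$. For every $\omega>0$,
$$|\varphi(\omega)|^2\ \le\ \frac{\mathbf E\sin(\omega|Z|)}{\omega\,\mathbf E|Z|}\ \le\ \frac{1-|\varphi(\omega)|^2}{\sigma^2\omega^2}.\tag{3}$$
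Consequently,
$$|\varphi(\omega)|^2\le\frac1{1+\sigma^2\omega^2}.\tag{4}$$
If $X$ is exponential, equality holds in (4) for all $\omega$. Otherwise it holds for no $\omega>0$.

Inequality (4) contains two known sharp results. Its fourth-order expansion at zero says that the kurtosis of $X$ is at most $9$, and its integral says that $\int f^2\le1/(2\sigma)$. Applied to marginals, it also gives $|\mathbf Ee^{i\langle\omega,X\rangle}|^2\le1/(1+\omega^T\operatorname{Cov}(X)\,\omega)$ for log-concave vectors in every dimension.

Log-concavity of $Z$ alone is not enough to prove (4). The characteristic function of a symmetric uniform variable decays only like $1/\omega$, whereas (4) requires $\mathbf E\cos\omega Z$ to decay like $1/\omega^2$. We will work with four independent copies of $X$.

By scaling, we may take $\omega=1$. On $[0,\infty)$ define the nonnegative functions
$$c_2(s)=1-\cos s,\qquad c_3(s)=s-\sin s,\qquad c_4(s)=\tfrac12s^2-1+\cos s,$$
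so that $c_4'=c_3$ and $c_3'=c_2$. For $k\in\{3,4\}$ let
$$N_k(s,t)=c_{k-1}(s)c_k(t)+c_k(s)c_{k-1}(t),\qquad H_k=-(\partial_s-\partial_t)^2N_k .$$
Differentiation gives
$$(\partial_s-\partial_t)N_3=t\sin s-s\sin t,\qquad(\partial_s-\partial_t)N_4=\tfrac12\big(t^2c_2(s)-s^2c_2(t)\big).\tag{5}$$
Let $Z'$ be an independent copy of $Z$. Differentiating again, and using $\mathbf E\cos Z=|\varphi(1)|^2$ and $\mathbf EZ^2=2\sigma^2$, we find
$$\begin{aligned}\tfrac12\mathbf EH_3(|Z|,|Z'|)&=\mathbf E\sin|Z|-|\varphi(1)|^2\,\mathbf E|Z|,\\ \tfrac12\mathbf EH_4(|Z|,|Z'|)&=(1-|\varphi(1)|^2)\,\mathbf E|Z|-\sigma^2\,\mathbf E\sin|Z|.\end{aligned}\tag{6}$$
Thus (3) says that both expectations are nonnegative. The next lemma reduces this to a property of the symmetric kernels
$$K_k^L(x,x')=N_k(x,L-x')+N_k(x',L-x)-N_k(|x'-x|,L),\qquad x,x'\in[0,L].$$

Lemma 6 (Four-Point Identity): Suppose $X$ has density $f=e^{-V}$, where $V$ is smooth and convex with bounded second derivative. Writing $v_j=V'(x_j)$,
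$$\begin{aligned}\mathbf EH_k(|Z|,|Z'|)=8\int_{x_1<x_2<x_3<x_4}\Big[&(v_4-v_1)(v_3-v_2)\,N_k(x_2-x_1,x_4-x_3)\\+\ &(v_2-v_1)(v_4-v_3)\,K_k^{x_4-x_1}(x_2-x_1,x_3-x_1)\Big]\prod_jf(x_j)\,dx_j .\end{aligned}\tag{7}$$

Proof: Put $\tilde N(s,t)=N_k(|s|,|t|)\mathbf 1\{st>0\}$. Since $N_k$ and its gradient vanish on the axes, $\tilde N$ has a locally Lipschitz gradient. For independent copies $X_1,\dots,X_4$ of $X$, let
$$T=(V'(X_3)-V'(X_1))\,(V'(X_4)-V'(X_2))\,\tilde N(X_2-X_1,X_4-X_3).$$
All factors grow polynomially and $f$ decays exponentially, so we may integrate by parts twice. This replaces the first two factors by the operator $(\partial_3-\partial_1)(\partial_4-\partial_2)$, which acts on $\tilde N$ as $-(\partial_s-\partial_t)^2$. The signs of $Z$ and $Z'$ are uniform and independent of their moduli. Hence $\mathbf ET=\frac12\mathbf EH_k(|Z|,|Z'|)$.

The variable $T$ is unchanged if we exchange the pairs $(X_1,X_2)$ and $(X_3,X_4)$, or reverse both pairs. So $\mathbf ET$ is four times its integral over $\{X_1<X_2,\ X_1<X_3<X_4\}$. This event consists of three orderings. In sorted coordinates they contribute
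$$(v_3-v_1)(v_4-v_2)N_k(x_2-x_1,x_4-x_3)+(v_2-v_1)(v_4-v_3)\big[N_k(x_3-x_1,x_4-x_2)-N_k(x_3-x_2,x_4-x_1)\big].$$
Substituting $(v_3-v_1)(v_4-v_2)=(v_4-v_1)(v_3-v_2)+(v_2-v_1)(v_4-v_3)$ gives (7). ■

The first term in (7) is nonnegative by convexity of $V$. The kernel in the second term can be negative, but we will show that its average over two independent copies of a log-concave variable is not.

In the next three lemmas, $Y$ and $Y'$ are independent with a common log-concave density supported in $[0,L]$. We write $\mu=\mathbf EY$, $\nu=\operatorname{Var}Y$ and $D=|Y-Y'|$. We begin with some standard estimates.

Lemma 7: We have $\mathbf EY^2\le2\mu^2$, $\mathbf EY^4\le6(\mathbf EY^2)^2$ and $\mathbf ED^3\le6\nu\,\mathbf ED$. Moreover,
$$\mathbf Ec_3(D)\le\mathbf ED\le\min(\mu,L/3).$$

Proof: The survival function $\bar F$ of a nonnegative log-concave variable satisfies $\bar F(s+t)\le\bar F(s)\bar F(t)$. Integrating against powers of $s$ and $t$ shows that the $j$-th moment divided by $j!$ is submultiplicative in $j$. Applying this to $Y$ and to $D$ gives the three moment bounds.

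The density of $D$ is nonincreasing, so it is a mixture of uniform densities on intervals $[0,b]$. Hence $\mathbf E\sin D\ge0$, which gives $\mathbf Ec_3(D)\le\mathbf ED$.

Next, with $\bar F$ the survival function of $Y$, we have $\mathbf E\min(Y,Y')=\int_0^\infty\bar F(y)^2dy\ge\int_0^\infty\bar F(2y)\,dy=\mu/2$. So $\mathbf ED=2\mu-2\mathbf E\min(Y,Y')\le\mu$.

Finally, let $Q$ be the quantile function of $Y$. Then $\mathbf ED=2\int_0^1u(1-u)Q'(u)\,du$ and $\int_0^1Q'\le L$. The function $Q'$ is convex, being the reciprocal of a positive concave function. Thus $Q'(u)+Q'(1-u)$ is nondecreasing in $|u-\frac12|$, while $u(1-u)$ is decreasing in it. Chebyshev's integral inequality gives $\mathbf ED\le L/3$. ■

Lemma 8: $\mathbf EK_3^L(Y,Y')\ge0$.

Proof: Reflection about $L/2$ preserves the kernel, so we may assume $\mu\le L/2$. By independence,
$$\mathbf EK_3^L=2\,\mathbf Ec_2(Y)\,\mathbf Ec_3(L-Y)+2\,\mathbf Ec_3(Y)\,\mathbf Ec_2(L-Y)-c_3(L)\,\mathbf Ec_2(D)-c_2(L)\,\mathbf Ec_3(D).\tag{8}$$

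*Case 1: $L\le4.4$.* The function $\sin s/s$ decreases up to the first positive root of $\tan s=s$, which exceeds $4.49$. By (5), within $[0,L]^2$ the symmetric function $N_3$ increases towards the diagonal along each line $s+t=\text{const}$. For $x\le x'$, the point $(x',L-x)$ lies on the segment from $(x'-x,L)$ to its mirror image. Hence $N_3(x',L-x)\ge N_3(x'-x,L)$, and $K_3^L\ge0$ pointwise.

In the remaining cases $L>4.4$, so $c_3(L)\ge c_3(4.4)>5$.

*Case 2: $L>4.4$ and $\mu\le1/2$.* Lemma 7 gives $\mathbf EY^4\le3\mathbf EY^2$ and $\mathbf EY^2\ge2\nu$. Thus
$$2\,\mathbf Ec_2(Y)\ge\mathbf EY^2-\tfrac1{12}\mathbf EY^4\ge\tfrac32\nu .$$
Since $c_3$ is $2$-Lipschitz, $\mathbf Ec_3(L-Y)\ge c_3(L)-1$. Also $\mathbf Ec_2(D)\le\frac12\mathbf ED^2=\nu$ and $\mathbf Ec_3(D)\le\frac16\mathbf ED^3\le\nu/2$. Dropping the second term of (8) and using $c_2(L)\le 2$,
$$\mathbf EK_3^L\ge\nu\big[\tfrac32(c_3(L)-1)-c_3(L)-1\big]=\tfrac\nu2(c_3(L)-5)\ge0 .$$

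*Case 3: $L>4.4$ and $\mu\ge1/2$.* Put $\theta=L/2$, $p=L+\sin L$, $A=\mathbf E\cos(Y-\theta)$ and $B=\mathbf E\sin(Y-\theta)$. Then $\mathbf Ec_2(D)=1-A^2-B^2$, and the first two terms of (8) sum to
$$4(1-A\cos\theta)(\theta-A\sin\theta)-4B\sin\theta\,(\mu-\theta-B\cos\theta).$$
Therefore
$$\mathbf EK_3^L=p(1+A^2+B^2)-4A(\theta\cos\theta+\sin\theta)-4B(\mu-\theta)\sin\theta-2\sin^2\theta\;\mathbf Ec_3(D).$$
We minimize over all real $A$ and $B$, using the identity
$$p^2/4-(\theta\cos\theta+\sin\theta)^2=\sin^2\theta\,(\theta^2-\sin^2\theta).$$
This gives
$$\mathbf EK_3^L\ge\frac{2\sin^2\theta}{p}\Big[2\mu(L-\mu)-2\sin^2\theta-p\,\mathbf Ec_3(D)\Big].$$
By Lemma 7, the bracket is at least $G(\mu):=2\mu(L-\mu)-2-p\min(\mu,L/3)$. The function $G$ is concave on $[1/2,L/3]$ and increasing on $[L/3,L/2]$, so two values suffice:
$$G(1/2)=\tfrac12(c_3(L)-5),\qquad G(L/3)=\tfrac19(L^2-3L\sin L-18).$$
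The first is positive. For $4.4<L\le2\pi$, the second is positive because $\sin L\le0$ and $L^2>18$. For $L>2\pi$, it is positive because $L(L-3)>18$. ■

Lemma 9: Let $J(z,L)=c_4(L)c_3(z)-c_3(L)c_4(z)$. For $0<z<L$, this function is positive and increasing in $L$. Moreover,
$$\mathbf EK_4^L(Y,Y')\ge\mathbf EJ(D,L).$$

Proof: We have $c_3(s)^2-c_2(s)c_4(s)=(s\cos\frac s2-2\sin\frac s2)^2$, which has isolated zeros. So $c_3/c_4$ is strictly decreasing. The first claim follows by writing
$$J(z,L)=c_4(L)c_4(z)\big[(c_3/c_4)(z)-(c_3/c_4)(L)\big].$$

Next we show that, for $0<x<x'<L$,
$$c_4(x')c_4(L-x)\ge c_4(x)c_4(L-x')+c_4(L)c_4(x'-x).\tag{9}$$
This is a form of the reverse Ptolemy inequality of Minkowski geometry, and we give the usual proof by inversion. Let $u(t)=(\cos\frac t2,\sin\frac t2)^T$ and $W(x)=\int_0^xu(t)u(t)^Tdt$. For $0\le x<y$, the matrix $W(y)-W(x)$ is positive definite with determinant $c_4(y-x)/2$. For $0<x<y$, it follows that
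$$W(x)^{-1}-W(y)^{-1}=W(x)^{-1}(W(y)-W(x))W(y)^{-1}$$
is positive definite with determinant $2c_4(y-x)/(c_4(x)c_4(y))$. The determinant is superadditive on positive definite matrices. Applying this to $W(x)^{-1}-W(x')^{-1}$ and $W(x')^{-1}-W(L)^{-1}$ proves (9).

Now define the continuously differentiable function
$$U(x,x')=c_4(x')c_4(L-x)-c_4(x)c_4(L-x')-c_4(L)\operatorname{sgn}(x'-x)\,c_4(|x'-x|).$$
It is antisymmetric, and by (9) it is nonnegative for $0\le x\le x'\le L$. Differentiation gives
$$(\partial_{x'}-\partial_x)U(x,x')=K_4^L(x,x')-J(|x'-x|,L).$$
Given $Y+Y'$, the difference $Y'-Y$ has a symmetric log-concave density. The pair $(Y,Y')$ is therefore a mixture of uniform laws on segments $\{(a-z,a+z):|z|\le b\}$ contained in $[0,L]^2$. On such a segment, the average of $(\partial_{x'}-\partial_x)U$ equals $U(a-b,a+b)/b\ge0$. ■

Proof: [Theorem 5] First let $f$ be as in Lemma 6. In the second term of (7), substitute $v_2-v_1=\int_{x_1}^{x_2}V''(y)\,dy$ and $v_4-v_3=\int_{x_3}^{x_4}V''(y')\,dy'$. Dropping the first term and using the symmetry of the kernel, we get
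$$\mathbf EH_k(|Z|,|Z'|)\ge4\int_{x_1<y<y'<x_4}f(x_1)V''(y)V''(y')f(x_4)\,I_k\;dx_1\,dy\,dy'\,dx_4,\tag{10}$$
where
$$I_k=\iint_{[y,y']^2}K_k^{x_4-x_1}(x-x_1,x'-x_1)f(x)f(x')\,dx\,dx'.$$
After a shift and normalization, the restriction of $f$ to $[y,y']$ is a log-concave density supported in $[0,x_4-x_1]$. Lemmas 8 and 9 give $I_k\ge0$, and (3) follows from (6).

For general $f$, let $f_n=e^{-V_n}$ be its convolution with $\mathcal N(0,1/n)$. Then $V_n$ is smooth and $0\le V_n''\le n$. All terms of (3) converge as $n\to\infty$. This proves (3), and hence (4).

It remains to treat equality. At a point $y$ in the interior of the support where $V=-\log f$ is differentiable, put
$$\ell(y)=f(y)+F(y)V'(y),\qquad r(y)=f(y)-(1-F(y))V'(y).$$
If $a\ge-\infty$ is the left endpoint of the support, then
$$\ell(y)=f(a+)+\int_a^y(V'(y)-V'(x))f(x)\,dx .$$
So $\ell(y)>0$ unless $V$ is finite and affine on $(-\infty,y)$. Likewise, $r(y)>0$ unless $V$ is finite and affine on $(y,\infty)$. The points with these two affine properties form an initial and a final segment of the interior of the support, either of which may be empty.

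Suppose the two segments leave an interval uncovered. Choose points of differentiability $y_0<y_1$ in it. Apply (10) to $f_n$ with $k=4$, keeping only $y<y_0$ and $y'>y_1$. On this region, Lemma 9 gives
$$I_4\ge J_n:=\iint_{[y_0,y_1]^2}J(|x-x'|,y_1-y_0)f_n(x)f_n(x')\,dx\,dx'.$$
The other factors integrate to $\ell_n(y_0)r_n(y_1)$, where $\ell_n$ and $r_n$ are defined from $f_n$. Thus $\mathbf EH_4\ge4\ell_n(y_0)r_n(y_1)J_n$ for $f_n$.

The convex functions $V_n$ converge to $V$ in the interior of the support, so their derivatives converge at $y_0$ and $y_1$. The lower bound therefore has a positive limit. Hence the second inequality in (3) is strict, and so is (4).

Otherwise, $X$ is distributed as a constant plus $b_1\xi_1-b_2\xi_2$, where $b_1,b_2\ge0$ and $\xi_1,\xi_2$ are independent standard exponential variables. In that case
$$|\varphi(\omega)|^{-2}=(1+b_1^2\omega^2)(1+b_2^2\omega^2)=1+\sigma^2\omega^2+b_1^2b_2^2\omega^4,$$
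and equality in (4) holds exactly when $b_1b_2=0$. ■

## VI. Examples

*A. Integrated Pinball Loss*

Let $Z$ be the difference of two independent noise variables. For $\Lambda(d\omega)=d\omega/(2\pi\omega^2)$,
$$\int V_{\rm dir}\,d\Lambda=\frac{\mathbf E|Z|}4\,h,\qquad\int V_{\rm red}\,d\Lambda=\frac{\mathbf E|Z|}4\big(1+(h-1)\rho\big),\qquad\rho=\frac{2\sigma^2\int f^2}{\mathbf E|Z|}.$$
Table I lists exact values of $\rho$. For this particular $\Lambda$, the bound $\rho\le1$ also follows from the known inequalities $2\sigma\int f^2\le1$ [9] and $\sigma\le\mathbf E|Z|$. The comparison for all $\Lambda$ requires the full strength of (4).

| Noise | Gaussian | Uniform | Logistic | Laplace | Exponential | Gamma, $\alpha>\frac12$ | $\chi^2_{(1)}$ |
|---|---|---|---|---|---|---|---|
| $\rho$ | $1/2$ | $1/2$ | $\pi^2/18$ | $2/3$ | $1$ | $\alpha/(2\alpha-1)$ | $\infty$ |

Table I. Cost of slope estimation for the reduction, relative to the direct estimator.

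Under Laplace noise, least squares is inefficient at the median, yet its slope errors cost one third less when all levels are counted.

*B. Gamma Noise*

For a Gamma law of shape $\alpha$ and unit scale,
$$V_{\rm dir}(\omega)-V_{\rm red}(\omega)=(h-1)\left[1-\frac{1+\alpha\omega^2}{(1+\omega^2)^\alpha}\right].$$
Let $h>1$. By Bernoulli's inequality, this difference has the sign of $\alpha-1$ at every $\omega>0$. The reduction is therefore at least as efficient exactly when the law is log-concave.

The chi-squared noise used in [1] has $\alpha=1/2$. There $|\varphi|^2$ is not integrable, so Proposition 3 and Fatou's lemma show that $m$ times the expected integrated pinball regret of the reduction tends to infinity. For this noise, using residuals removes the bias of Gaussian quantiles but does not achieve the rate $1/m$.

## VII. Conclusions and Future Research

Under independent log-concave noise, one Gaussian regression and its residuals asymptotically match or outperform separate quantile regressions at every frequency. The reason is that, at fixed variance, the exponential law has the largest characteristic function modulus in the class.

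Our statistical results assume a correctly specified finite-rank mean and a constant noise scale. A known scale function that lies in the span of the features and is bounded away from zero can be handled by dividing responses and features by it. We have not treated covariance functions of infinite rank, or a learned scale as in the heteroscedastic model of [1].

For a learned scale, a formal calculation with standardized noise of skewness $\gamma$ and kurtosis $\kappa$ suggests that the pinball comparison requires
$$\int f(y)^2\Big(1+\gamma y+\frac{\kappa-1}4y^2\Big)dy\le\frac12\mathbf E|Z| .$$
The exponential law again gives equality. We have not proved this inequality for all log-concave laws and leave it open.
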